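\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bfseries Optimal Noise Amplification in the Recovery of Sparse Mellin Spectra from Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $r$ complex powers can be identified from a number of samples that does not depend on its bandwidth $\Omega$, but approximate aliases make the inversion ill conditioned as $\Omega$ grows. We determine this loss. For every $N\ge Cr^{12}$, the least worst-case noise amplification attainable with $N$ samples is $\Omega^{(2r-1)/(N-2)}$, up to factors independent of both $N$ and $\Omega$. No separation, amplitude, or matching assumption is needed. Random points attain this rate, and almost every fixed sampling set obeys a Khintchine-type law. For $s\ge Cr^{12}$ generic geometric grids the exact exponent is $(2r-1)/(s-1)$, whatever the fixed length of the grids. The main step is a sharp Tur\'an--Nazarov inequality on finite random sets.
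\end{abstract}

\section{Introduction}

A sparse Mellin model $\sum_{l=1}^r a_lx^{\alpha_l}$ is an exponential sum in the variable $\log x$. We rescale this variable so that the observation window is $[0,1]$, and write $\|\cdot\|$ for the supremum norm there. With $B\ge0$ fixed, the relevant classes are
$$
\cE_k(\Omega)=\Bigl\{f(t)=\sum_{l=1}^k c_le^{\alpha_lt}:\ c_l\in\C,\
|\operatorname{Re}\alpha_l|\le B,\ |\operatorname{Im}\alpha_l|\le\Omega\Bigr\},
\qquad \Omega\ge1 .
$$
Geometric grids become arithmetic progressions. The case $B=0$ is line spectral estimation.

One grid determines the frequencies only modulo a lattice. Coprime sampling steps enlarge the unambiguous range \cite{CL}. Deng and Yang \cite{DY} showed that two incommensurate scales give global uniqueness when the nodes do not collide and can be matched, and they left quantitative multiscale resolution limits open. Generic uniqueness from boundedly many samples also follows from Sontag's theorem \cite{So}, and exact ambiguities of sensor arrays are studied in \cite{MFPP}. Uniqueness, however, does not exclude approximate aliases. These exist for every finite sampling set $T\subset[0,1]$, and their effect is measured by
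\begin{equation}\label{eq:K}
K_k(T,\Omega)=\sup_{0\ne f\in\cE_k(\Omega)}\frac{\|f\|}{\max_{t\in T}|f(t)|}.
\end{equation}
Within a factor of two, $K_{2r}(T,\Omega)$ is the noise amplification of the best method for recovering $r$-term sums from $T$.

Our main result determines the optimal size of this quantity. We take the window to be the convex hull of the samples. There is an absolute constant $C_0$ such that, for $k\ge2$,
\begin{equation}\label{eq:main}
\inf_{|T|=N,\ \{0,1\}\subset T}K_k(T,\Omega)\asymp\Omega^{(k-1)/(N-2)}
\qquad\text{for all }N\ge C_0k^{12},\ \Omega\ge1,
\end{equation}
with constants depending only on $k$ and $B$. The power $2r-1$ is familiar from super-resolution of clustered nodes \cite{DN,BGY}. Formula \eqref{eq:main} says that aliasing acts like a super-resolution factor $\Omega^{1/(N-2)}$. This loss occurs even for well separated spectra, and on a good sampling set no spectrum is worse.

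The closest earlier estimate is the discrete Tur\'an--Nazarov inequality of Friedland and Yomdin \cite{FY}, applied to nonuniform Prony systems in \cite{BSY}. It is deterministic, but requires a number of points of order $\Omega$. Restricted isometry and universal discretization theorems \cite{CT,HR,DT}, and off-grid interpolation results such as \cite{CKPS}, give bounded amplification from a number of samples that grows at least like $\log\Omega$. Their dependence on the model order is much better than ours. They give no bound for fixed $N$ and large $\Omega$, whereas \eqref{eq:main} covers the whole transition from fixed $N$ to $N\asymp\log\Omega$.

The lower bound follows from Dirichlet's theorem. For the upper bound, there are about $\Omega^{k-1}$ spectra to exclude, and a normalized sum can be smaller than $\eps$ on a set of measure $\eps^{1/(k-1)}$. A direct union bound therefore leads to an exponent near $(k-1)^2/N$. We show that these two losses cannot occur together. If a spectrum has $d$ independent large frequency differences, a derivative on an associated torus removes $d$ terms at once, at a cost of about $\Omega^{d/N}$. There is a strict saving when $d\ge2$. When $d=1$, a nearly extremal sum must be close to a divided difference, and this rigidity gives the exact denominator $N-2$.

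Removing terms through a weak-type bound for logarithmic derivatives is Nazarov's method \cite{Na}; a version based on geometric means appears in \cite{Fr}. Our splitting into slow and equidistributed frequencies is an elementary case of the factorization principle of \cite{GT}.

Section~\ref{sec:alias} proves the lower bound and collects local estimates. Section~\ref{sec:rank} transfers torus averages to random samples. Sections~\ref{sec:higher} and~\ref{sec:one} treat spectra of higher rank and of rank one. Section~\ref{sec:design} proves \eqref{eq:main} and derives its consequences for scale design.

\section{Noise amplification and approximate aliasing}\label{sec:alias}

Throughout, $k\ge2$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $k$ and $B$. Constants in $O(\cdot)$ are absolute.

\begin{proposition}\label{prop:minimax}
Suppose $f\in\cE_r(\Omega)$ is observed on $T$ with errors of modulus at most $\eps$. The minimax recovery error in $\|\cdot\|$ lies between $\eps K_{2r}(T,\Omega)$ and $2\eps K_{2r}(T,\Omega)$.
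\end{proposition}

\begin{proof}
Any element of $\cE_r(\Omega)$ consistent with the data attains the upper bound. Conversely, if $g\in\cE_{2r}(\Omega)$ and $\max_T|g|\le2\eps$, write $g=f_1-f_2$ with $f_1,f_2\in\cE_r(\Omega)$. Both are consistent with the samples of $(f_1+f_2)/2$, so every method errs by at least $\|g\|/2$ on one of them.
\end{proof}

\begin{proposition}[Unavoidable approximate aliases]\label{prop:lower}
Let $s\ge2$, $m\ge1$, $0<h_1\le1$, and $T\subset\{t_0+nh_j:0\le n\le m,\ 1\le j\le s\}$. Then
$$
K_k(T,\Omega)\gtrsim m^{-(k-1)}(h_1\Omega)^{(k-1)/(s-1)}.
$$
In particular, every set of $N\ge3$ points satisfies
$K_k(T,\Omega)\gtrsim(\Omega\operatorname{diam}T)^{(k-1)/(N-2)}$.
\end{proposition}

\begin{proof}
Put $Q=\lfloor h_1\Omega/(2\pi k)\rfloor$. Since $K_k\ge1$, we may assume $Q\ge1$. Dirichlet's theorem \cite{Ca} gives an integer $1\le p\le Q$ for which every $ph_j/h_1$ is within $Q^{-1/(s-1)}$ of an integer. The function
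\begin{equation}\label{eq:alias}
f(t)=\bigl(1-e^{2\pi\ii p(t-t_0)/h_1}\bigr)^{k-1}\in\cE_k(\Omega)
\end{equation}
has norm $2^{k-1}$, and $|f|\le(2\pi mQ^{-1/(s-1)})^{k-1}$ on $T$. For the last assertion take $m=1$, $s=N-1$, and $h_1=\operatorname{diam}T$.
\end{proof}

We use the Tur\'an--Nazarov inequality \cite{Na} in the following form. If $g$ has at most $m$ terms, with exponents $\lambda_l$, and $J$ is a subset of positive measure of an interval $I$, then
\begin{equation}\label{eq:TN}
\sup_I|g|\le e^{|I|\max_l|\operatorname{Re}\lambda_l|}
\bigl(O(1)|I|/|J|\bigr)^{m-1}\sup_J|g|.
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{lem:local}
Let $I$ be an interval, and let $g$ have at most $k$ terms, with exponents of modulus at most $k/|I|$. Then
\begin{enumerate}[label=(\roman*)]
\item $|I|\sup_I|g'|\lesssim\sup_I|g|$;
\item for $u>0$, the set $\{t\in I:|I||g'(t)|>u|g(t)|\}$ is covered by $C$ intervals of length $C|I|/u$.
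\end{enumerate}
\end{lemma}

\begin{proof}
Normalize so that $I=[0,1]$ and $\|g\|=|g(t_0)|=1$. The normalized solutions of constant-coefficient equations of order $k$, with characteristic roots in a fixed closed disk, form a compact family of entire functions. This gives (i) and a uniform bound for $g$ on $|z-t_0|\le4$. By Jensen's formula, $g$ has at most $C$ zeros $\zeta$ in $|z-t_0|\le2$. Landau's lemma \cite[\S3.9]{Ti} gives $|g'/g-\sum_\zeta(t-\zeta)^{-1}|\le C$ on $I$. This proves (ii) for large $u$, and (ii) is trivial for bounded $u$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $W\ge1$. Then $\|g'\|\lesssim W\|g\|$ on $\cE_k(W)$, and the unit ball of $\cE_k(W)$ is covered by $CW^{O(k^2)}$ sets of diameter $1/W$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:local}(i). Newton's interpolation formula gives $g=\sum_ib_ie_i$, where $e_i(t)$ is the divided difference of $z\mapsto e^{zt}$ at $\alpha_1,\dots,\alpha_i$, and
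$$
b_i=\Bigl(\prod_{l<i}(d/dt-\alpha_l)g\Bigr)(0),\qquad |b_i|\lesssim W^k\|g\|.
$$
By the Hermite--Genocchi formula, $e_i$ is bounded by $C$ and is $C$-Lipschitz in the exponents. It remains to discretize the $b_i$ and $\alpha_l$ with mesh $cW^{-k-1}$.
\end{proof}

\section{Frequency rank and random sampling}\label{sec:rank}

In Sections~\ref{sec:rank}--\ref{sec:one}, the samples $t_1,\dots,t_N$ are independent and uniform in $[0,1]$, and
$$
\sigma=c_0k^{-5},\qquad N\ge C_0k^{12}.
$$
Here $c_0\le1/100$ is a small absolute constant, and $C_0$ is large in terms of $c_0$. The parameter $\eta>0$ is sufficiently small in terms of $k$ and $B$, and $1\le\Omega\le\eta^{-N}$. Set
$$
L=\log(1/\eta),\qquad H=\eta^{-30k},\qquad W=H^{4k^2},\qquad [z]=\max(|z|,\eta^k).
$$
For a positive function $Y$ on the samples, write
$$
\av Y=\frac1{NL}\sum_{j=1}^N\log Y(t_j).
$$
Thus $\eta^{-\av Y}$ is the geometric mean of $Y$, and $\av C\le\sigma$ for each of our constants.

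Call $n\in\Z^k$ \emph{short} if $\sum_ln_l=0$ and $\max_l|n_l|\le H$.

\begin{lemma}\label{lem:split}
For every $\omega\in\R^k$ there are a subspace $U$ spanned by short vectors and a number $1\le R\le H^{3k^2}$ such that the orthogonal projection $\xi$ of $\omega$ onto $U^\perp$ satisfies
\begin{equation}\label{eq:gap}
|\omega-\xi|\le R,\qquad |n\cdot\xi|\ge\tfrac12H^{2k}R\quad\text{for every short }n\notin U.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le i\le k$, let $U_i$ be spanned by the short vectors with $|n\cdot\omega|\le H^{3ki}$. These spaces increase and have dimension less than $k$, so $U_i=U_{i+1}$ for some $i$. Take $U=U_i$ and $R=H^{3ki+k}$. A basis chosen from the spanning vectors has Gram determinant at least one and singular values at most $kH$. Its least singular value is therefore at least $(kH)^{2-k}$, which gives $|\omega-\xi|\le R$. For short $n\notin U$ we get $|n\cdot\xi|\ge H^{2k}R-kHR$.
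\end{proof}

Given $0\ne f\in\cE_k(\Omega)$, apply the lemma to $\omega_l=\operatorname{Im}\alpha_l$. Identify two indices if every vector of $U^\perp$ takes the same value at both, and let $A$ be the set of classes. Then
\begin{equation}\label{eq:split}
f=\sum_{b\in A}v_b,\qquad v_b(t)=g_b(t)e^{\ii\xi_bt},\qquad g_b\in\cE_k(R).
\end{equation}
We always normalize $f$ so that $\max_b\|g_b\|=\|g_a\|=1$ for some $a\in A$. In particular $\|f\|\le k$.

Regard $E=U^\perp$ as a rational subspace of $\R^A$. It contains the constants and separates points. We can therefore view $A$ as a set of distinct points in an affine space whose affine functions are the elements of $E$. Let $d(S)$ be the affine dimension of $S\subset A$. We call $d(A)$ the \emph{rank} of the spectrum.

The compact connected torus $\G=\{e^{\ii x}:x\in E\}$ acts on $\C^A$ coordinatewise. We write $\int\Phi$ for the Haar average $\int_\G\Phi(\theta v)\,d\theta$. All bounds for such averages are uniform over $v$ in the closed unit polydisk.

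\begin{definition}\label{def:test}
A positive function $\Phi$ on that polydisk is a \emph{test function of rank $d$} if
\begin{enumerate}[label=(\roman*)]
\item for some $S$ with $d(S)\le d$, we have $\Phi(\theta v)=\Phi(v)$ whenever the unimodular vector $\theta$ is constant on $S$;
\item its supremum and Lipschitz constant are at most $H^{1/3}$;
\item $\int\Phi\le L^4$.
\end{enumerate}
\end{definition}

\begin{proposition}[Transfer to the samples]\label{prop:transfer}
For each possible $U$, fix a list of at most $1/\eta$ test functions. With probability at least $1-\eta$, every normalized $f$ and every listed function of rank $d$ for its space $U$ satisfy
\begin{equation}\label{eq:transfer}
\av{\Phi(v(t))}\le d+\sigma,
\end{equation}
and every $g\in\cE_k(W)$ with $\|g\|=1$ satisfies
\begin{equation}\label{eq:slow}
\av{1/[g]}\le\sigma/k.
\end{equation}
\end{proposition}

\begin{proof}
We first show that
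\begin{equation}\label{eq:equi}
\int_0^1\Phi(v(t))\,dt\le L^4+1.
\end{equation}
Divide $[0,1]$ into intervals $I$ of length $\asymp(RH)^{-1}$. By Lemma~\ref{lem:net}, freezing the $g_b$ on $I$ changes $\Phi$ by at most $CH^{-2/3}$. Replace the resulting function of the phases by its Fej\'er mean of degree $\lfloor H\rfloor$ in each variable. The error is at most $CH^{-2/3}\log H$.

By (i), only characters with coordinate sum zero occur. After choosing representatives of the classes, they are indexed by short vectors. A character in $U$ equals one on $\G$ and along $e^{\ii\xi t}$. Any other character has Haar mean zero, and by \eqref{eq:gap} its mean over $I$ has modulus at most $CH^{1-2k}$. These characters contribute at most $CH^{k+1/3}H^{1-2k}$ in total. This proves \eqref{eq:equi}.

Fix $U$ and $\Phi$. The function $t\mapsto\Phi(v(t))$ depends only on the $g_b$ and on $\xi|_S$ modulo constants. The latter ranges over a ball of radius $C\Omega$ and dimension at most $d$. By Lemma~\ref{lem:net}, this family of functions has a $1$-net, chosen from the family, of cardinality at most
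$$
(C\Omega W)^dW^{O(k^2)}\le\eta^{-dN-O(k^5)}.
$$
Here each $g_b$ is discretized using its own number of terms; these numbers sum to $k$. For a member $Y$ of the net, \eqref{eq:equi} gives
$$
\mathbb E\prod_j(Y(t_j)+1)\le(L^4+2)^N\le\eta^{-\sigma N/2}.
$$
There are at most $(3H)^{k^2}$ spaces $U$. Markov's inequality and a union bound show that \eqref{eq:transfer} fails with probability at most $\eta^{\sigma N/2-O(k^5)}\le\eta/2$.

For $\|g\|=1$, inequality \eqref{eq:TN} gives $\int_0^1[g]^{-1/k}\le C$. The same argument, applied to $[g]^{-1/k}$, bounds the failure probability of \eqref{eq:slow} by $C^N\eta^{\sigma N/k^2-O(k^5)}\le\eta/2$.
\end{proof}

Every test function used below is determined by $U$, the point $a$, and an ordering of $A$, once all other choices are made by fixed rules. We take these functions as the lists and work on the event of Proposition~\ref{prop:transfer}. Each of them is at most $C\eta^{-3k}$ and has a $C\eta^{-k-1}$-Lipschitz logarithm. Property (i) will be visible from the formulas, so only (iii) needs verification.

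\section{Order reduction and spectra of higher rank}\label{sec:higher}

A \emph{form on} $S\ni a$ is an expression $P=\sum_{b\in S}\kappa_bv_b$ with $|\kappa_b|\le C$ and $\kappa_a=1$. Zero coefficients are allowed. For $x\in E$, put $\partial_xP=\sum_bx_b\kappa_bv_b$. We also write
$$
\rho(X,Y)=1+\frac{[X]}{[Y]},\qquad \nu(P)=\av{1/[P]}.
$$
The symbol $\lessapprox$ denotes an inequality up to an additive error $O(k\sigma)$.

We use two averaging estimates. First, if $z'$ is rotated uniformly, then $|z+z'|\le u$ has probability $O(u/|z'|)$. Hence, for $|z|,|z'|\le C$,
\begin{equation}\label{eq:circle}
\text{the means of $\rho(z',z+z')$ and $\rho(z,z+z')$ under this rotation are $\lesssim L$.}
\end{equation}
Second, suppose that $|x_b|\le k$ on $S$, and that $\Psi>0$ satisfies $\Psi(e^{\ii sx}v)\asymp\Psi(v)$ for $|s|\le1$. Then
\begin{equation}\label{eq:average}
\int\Psi\,\rho(\partial_xP,P)\lesssim L\int\Psi .
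\end{equation}
Indeed, the derivative of $P$ along $s\mapsto e^{\ii sx}v$ is $\ii\partial_xP$. Lemma~\ref{lem:local}(ii) and the bound $\rho\lesssim\eta^{-k}$ show that $\rho(\partial_xP,P)$ has integral $\lesssim L$ over $0\le s\le1$. Invariance of Haar measure gives \eqref{eq:average}.

\begin{lemma}[Order reduction]\label{lem:peel}
Let $P$ be a form on $S$, with $d=d(S)\ge1$. There are a set $F\subset S\setminus\{a\}$ of $d$ points and $x\in E$ such that $F\cup\{a\}$ is affinely independent, $x|_F=0$, $x_a=1$, $|x|\le k$ on $S$, and
$$
\nu(P)\le\nu(\partial_xP)+d+\sigma.
$$
Consequently, every form on any set $S\ni a$ satisfies $\nu(P)\lessapprox|S|-1$.
\end{lemma}

\begin{proof}
Among the $d$-simplices in $S$ with vertex $a$, let $F\cup\{a\}$ have maximal volume. Every point of $S$ then has barycentric coordinates of modulus at most one at the vertices in $F$. Let $x$ be the coordinate at $a$, so that $|x|\le d+1\le k$. By \eqref{eq:average}, $\rho(\partial_xP,P)$ is a test function of rank $d$, and \eqref{eq:transfer} gives the inequality. Since $\partial_xP$ is a form on $S\setminus F$, we can iterate. The process ends at $v_a$, and $\nu(v_a)\le\sigma$ by \eqref{eq:slow}.
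\end{proof}

Each removed term thus costs at most one power of $\eta$. The exact exponent requires a strict saving outside rank one.

\begin{proposition}[Saving in higher rank]\label{prop:saving}
If $d(A)\ge2$, then $\nu(f)\lessapprox|A|-1-1/(4k^3)$.
\end{proposition}

\begin{proof}
Iterate Lemma~\ref{lem:peel}, starting from $f$. Let $S$ be the last set with $d=d(S)\ge2$, let $P$ be its form, and let $F,x$ describe the next step. It suffices to prove
\begin{equation}\label{eq:goal}
\nu(P)\lessapprox|S|-1-1/(4k^3).
\end{equation}

Let $\Lambda$ be the intersection of $S$ with the affine hull of $S\setminus F$, which is a point or a line. Put $m=|\Lambda|$ and $e=|S|-m$, and write
$$
P=Q+z_1+\dots+z_e,\qquad \|z_1\|\ge\dots\ge\|z_e\|.
$$
Here $Q$ is the part of $P$ on $\Lambda$, and $z_i$ is the term at a point $b_i\notin\Lambda$. Let $Q_1$ be obtained from $Q$ by one reduction step on $\Lambda$, with $Q_1=Q$ if $m=1$. Set $w=\rho(Q_1,Q)$. Then
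\begin{equation}\label{eq:base}
\int w\lesssim L,\qquad \nu(Q_1)\lessapprox m-1-d(\Lambda).
\end{equation}
Let $D(t)$ be the maximum of $1/[g_b(t)/\|g_b\|]$ over the nonzero $g_b$. By \eqref{eq:slow},
\begin{equation}\label{eq:D}
\av D\le\sigma,\qquad [\,\|z_i\|\,]\lesssim D[z_i],\qquad 1\le D[v_a].
\end{equation}
A line through $a$ contains at most one point of $F$. The following three cases are therefore exhaustive.

\medskip\noindent\emph{Case 1: $d=d(\Lambda)+e$ and $e\ge2$.}
The torus can rotate $z_1,\dots,z_e$ independently while fixing the terms on $\Lambda$. Let $r_0\ge r_1\ge r_2$ be the three largest of $|Q|,|z_1|,\dots,|z_e|$. Under these rotations,
\begin{equation}\label{eq:smallball}
\PP(|P|\le u)\lesssim(1+r_0/u)^{-1}(1+r_2/u)^{-1/2}.
\end{equation}
To see this, rotate $Q$ as well, which does not change the law of $|P|$. If $r_1<r_0/(2k)$, then $|P|\ge r_0/2$ and \eqref{eq:smallball} is clear. If $u\ge r_2$, it follows by rotating the largest term alone. In the remaining case, Esseen's concentration inequality \cite[\S7.3]{TV} and the Bessel bound $|J_0(s)|\lesssim s^{-1/2}$ give
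$$
\PP(|P|\le u)\lesssim u^2\int_0^{1/u}\prod_{i=0}^2|J_0(r_is)|\,s\,ds
\lesssim\frac{u^{3/2}}{r_0r_2^{1/2}}.
$$

Put $z_*=\min(|Q|,|z_1|,|z_2|)$ and $\lambda=\av{\rho(z_*,P)}$. Summing \eqref{eq:smallball} over dyadic $u$ shows that $w\rho(Q,P)\rho(z_*,P)^{1/2}$ is a test function of rank $d$. Since $[Q_1]/[P]\le w\rho(Q,P)$, we obtain
$$
\nu(P)\lessapprox|S|-1-\lambda/2 .
$$
On the other hand, \eqref{eq:D} gives
$$
\min([Q],[Q+z_1])\lesssim D([P]+[z_*])=D[P]\rho(z_*,P).
$$
The quotient of $[Q_1]$ by the left side is at most $w\rho(Q,Q+z_1)$. By \eqref{eq:circle}, this is a test function of rank $d(\Lambda)+1$. Hence $\nu(P)\lessapprox m+\lambda\le|S|-2+\lambda$. The two bounds together give $\nu(P)\lessapprox|S|-4/3$.

\medskip\noindent\emph{Case 2: $d=2$, $e=1$, and $m\ge3$.}
Again $z_1$ can be rotated alone. If $\|z_1\|\ge\eta^{1/2}$, the rank-two test function $\rho(z_1,P)$ gives $\nu(P)\lessapprox5/2\le|S|-3/2$. Assume now that $\|z_1\|<\eta^{1/2}$, and put
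$$
Y=\rho(Q,P),\qquad \Gamma=\min\bigl\{\rho(Q,|Q|-|z_1|),\ \rho(v_a,z_1)\bigr\}.
$$
We claim that, with respect to Haar measure,
\begin{equation}\label{eq:joint}
\PP(w\ge u,\ \Gamma\ge u')\lesssim u^{-1}(u')^{-1/k^2},\qquad u,u'\ge1.
\end{equation}
Write $Q_1=\partial_yQ$ and work along an orbit $s\mapsto e^{\ii sy}v$. For bounded $u'$ the claim follows from Lemma~\ref{lem:local}(ii). For large $u'$, the event is empty unless $r=|z_1|$ satisfies $0<r<|v_a|/2$. On the event, $|Q|\asymp r$, and $G=|Q|^2-r^2$ satisfies $|G|\lesssim r^2/u'$.

The function $G$ has at most $k^2$ terms, with imaginary exponents. By \eqref{eq:TN}, the event occupies a fraction $\lesssim(u')^{-1/k^2}$ of any interval on which $\sup|G|\ge r^2$. Since $y$ is injective on $\Lambda$, the mean value of $G$ on $\R$ is at least $|v_a|^2-r^2\ge3r^2$. All sufficiently long intervals thus qualify, which proves \eqref{eq:joint} for bounded $u$.

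For large $u$, the set $\{s\in[0,1]:w\ge u\}$ is covered by $C$ intervals of length $C/u$. If one of them meets the event, then $|Q_1|\gtrsim ur$ at some point of it. Enlarge that interval by a sufficiently large constant factor. Lemma~\ref{lem:local}(i) gives $\sup|Q|\ge2r$ there, so the enlarged interval qualifies. This proves \eqref{eq:joint}.

It follows that $\int w\Gamma^{1/k^2}\lesssim L^2$. By \eqref{eq:circle}, $wY\Gamma^{1/k^2}$ is a test function of rank two. At the samples,
$$
D\Gamma\gtrsim\min(Y,\eta^{-1/2})\gtrsim Y^{1/(2k)}.
$$
Since $w$ has rank one, with $\lambda=\av Y$ we get
$$
\av{wY}\lessapprox\min\Bigl(2-\frac{\lambda}{2k^3},\ 1+\lambda\Bigr)\le2-\frac1{4k^3}.
$$
Now \eqref{eq:goal} follows from \eqref{eq:base} and $[Q_1]/[P]\le wY$.

\medskip\noindent\emph{Case 3: $d(\Lambda)=1$ and $e=d$.}
Here $F=\{b_1,\dots,b_d\}$. Vanishing on $\Lambda\cup\{b_3,\dots,b_d\}$ imposes at most $d$ conditions on the $(d+1)$-dimensional space $E|_S$. Choose such a function $y$, with values $y_1,y_2$ at $b_1,b_2$ and $\max(|y_1|,|y_2|)=1$. Then $\partial_yP=y_1z_1+y_2z_2$. Put
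$$
z_*=\max(|y_1z_1|,|y_2z_2|),\qquad Y=\rho(z_*,\partial_yP),\qquad\lambda=\av Y .
$$
The relative phase at $b_1$ and $b_2$ is uniform on $\G$, so $\int Y\lesssim L$. Also $Y$ is invariant under $e^{\ii sx}$, because $x|_F=0$. By \eqref{eq:average}, $Y\rho(\partial_xP,P)$ is a test function of rank $d$. Since $\partial_xP$ is a form on $\Lambda$,
$$
\nu(P)\lessapprox m-1+d-\lambda .
$$

Next put $X=|Q+z_1|+z_*$ and $\Psi=w\rho(z_1,X)$. Some element of $E$ vanishes on $\Lambda$ but not at $b_1$, so \eqref{eq:circle} gives $\int\Psi\lesssim L^2$. Under $e^{\ii sy}$ with $|s|\le1$, the factor $w$ is fixed and $X$ changes by at most a factor of two. Thus $\Psi\rho(\partial_yP,P)$ is a test function of rank $d$. By \eqref{eq:D}, $[z_i]\lesssim D[z_*]$ for $i\ge2$. Therefore
$$
[Q_1]\le\Psi[X]\lesssim D\Psi([P]+[z_*])\le D\,Y\,\Psi\rho(\partial_yP,P)\,[P],
$$
and $\nu(P)\lessapprox m-2+d+\lambda$. Averaging the two bounds gives $\nu(P)\lessapprox|S|-3/2$.
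\end{proof}

\section{Rigidity of spectra of rank one}\label{sec:one}

Call a normalized sum $f$ \emph{exceptional} if
\begin{equation}\label{eq:exceptional}
\max_j|f(t_j)|\le e^{-B}\eta^{k-1}.
\end{equation}
Then $\nu(f)\ge k-1$. For $c_0$ small, Lemma~\ref{lem:peel} and Proposition~\ref{prop:saving} force $|A|=k$ and $d(A)=1$. Thus $v_l=c_le^{\alpha_lt}$, and $E$ is spanned by the constants and an integer vector $n$ with distinct entries. Relabel so that $a=1$ and
$$
n_1=0<|n_2|\le\dots\le|n_k|=h,\qquad\gcd(n_2,\dots,n_k)=1.
$$
We have $\xi_l-\xi_1=\omega n_l$ for some real $\omega$, and $e^{-B}\le|v_1|\le1$.

\subsection{The integer pattern}

Define
$$
\pi_i(x)=\prod_{l>i}(1-x/n_l),\qquad f_i=\sum_{l\le i}\pi_i(n_l)v_l,\qquad
y_i=\frac{[f_{i-1}]}{[f_i]},\qquad y=\max_{2\le i\le k}y_i .
$$
Then $f_k=f$, $f_1=v_1$, and $f_{i-1}=\partial_{1-n/n_i}f_i$. In particular $\int y_i\lesssim L$. We record the identity
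\begin{equation}\label{eq:newton}
x\pi_i=n_i(\pi_i-\pi_{i-1}).
\end{equation}
By \eqref{eq:exceptional}, every sample satisfies
\begin{equation}\label{eq:product}
y_2\cdots y_k\ge\eta^{-(k-1)},\qquad\text{and hence}\qquad y\ge1/\eta .
\end{equation}

\begin{lemma}\label{lem:height}
An exceptional sum satisfies $\av y\le1+\sigma$ and $h\le\eta^{-4k^3\sigma}$.
\end{lemma}

\begin{proof}
Put $\gamma=|n_2|/h$ and $\Phi_1=y_k/(y_2^{-1}+\gamma)$. Under $e^{\ii s(1-n/n_k)}$ with $|s|\le1$, the quantity $y_2^{-1}$ changes by at most $\gamma$. Thus \eqref{eq:average} gives $\int\Phi_1\lesssim L^2$.

For $l\ge2$, let $p_l(x)=\prod_{j\ne1,l}(1-x/n_j)$, and set
$$
V=\min_{l\ge2}\frac{[v_1]}{[v_1+p_l(n_l)v_l]},\qquad\Phi_2=V\min(V,h^{1/k}).
$$
Parametrize $\G$, modulo common rotations, by $(e^{\ii n_l\vartheta})_l$. If $V\ge u\ge2$, each $n_l\vartheta$ with $l\ge2$ lies in a prescribed arc of length $O(1/u)$. By coprimality, $h$ divides $\prod_lh/\gcd(n_l,h)$, so some factor $h'$ is at least $h^{1/k}$. Given $n_k\vartheta$ modulo $2\pi$, the corresponding $n_l\vartheta$ is uniform on $h'$ equally spaced points. Hence
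$$
\PP(V\ge u)\lesssim u^{-1}(u^{-1}+h^{-1/k}),\qquad\int\Phi_2\lesssim L .
$$

Let $\Phi=\max(y,\Phi_1,\Phi_2)$, where $\Phi_2$ is omitted if $\gamma^{-k}>1/\eta$. This restriction ensures $|p_l(n_l)|\lesssim1/\eta$ when $\Phi_2$ is used. Then $\Phi$ is a test function of rank one. So $\av y\le1+\sigma$, and $\Phi\le\eta^{-1-\sigma}$ at some sample.

At this sample, \eqref{eq:product} gives $y_i\ge\eta^{-1+k\sigma}$ for every $i$. The bound for $\Phi_1$ then yields $y_2^{-1}+\gamma\ge\eta^{(k+1)\sigma}$, whence $\gamma\ge\eta^{2k\sigma}$. In particular $\Phi_2$ was not omitted. By \eqref{eq:newton}, $p_l$ is a combination of $\pi_2,\dots,\pi_k$ whose coefficients have total modulus at most $(3/\gamma)^k$. Thus $v_1+p_l(n_l)v_l$ is the same combination of $f_2,\dots,f_k$. Each of these has modulus at most $\eta^{1-k\sigma}$, so $V\ge\eta^{-1+3k^2\sigma}$. The bound for $\Phi_2$ now gives $h^{1/k}\le\eta^{-4k^2\sigma}$.
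\end{proof}

By taking a median of $y$, choose a power of two $M\ge2$ such that at least half of the samples have $y\le M/\eta$ and at least half have $y\ge M/(2\eta)$. Call the samples with $y\le M/\eta$ \emph{central}. Lemma~\ref{lem:height} and \eqref{eq:product} give $M\le2\eta^{-2\sigma}$. At a central sample,
\begin{equation}\label{eq:central}
|f_i|\le M^k\eta^{i-1}|v_1|,\qquad y_k\ge M^{-k}/\eta .
\end{equation}
Moreover, \eqref{eq:slow} implies
\begin{equation}\label{eq:spread}
\max_{t_j\text{ central}}|g(t_j)|\ge\eta^\sigma\|g\|,\qquad g\in\cE_k(W).
\end{equation}
Let $t_-$ and $t_+$ be the smallest and largest central samples, and set
$$
\Delta=t_+-t_-,\qquad\tau=(t-t_-)/\Delta,\qquad Z=hM/\Delta .
$$
Applying \eqref{eq:spread} to $1-e^{2\pi\ii(t-t_-)}$ gives $\Delta\ge\eta^\sigma/\pi$. Hence $Z\le\eta^{-5k^3\sigma}$, and so
\begin{equation}\label{eq:Z}
Z^{10k^2}\le\eta^{-1/2}.
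\end{equation}

\subsection{A divided-difference normal form}

Let $\Pi(x)=\prod_l(x-n_l)$, $w_l=\Pi'(0)/\Pi'(n_l)$, and $u_l=v_l/v_1$. Represent the elements of $\C[x]/(\Pi)$ by polynomials of degree less than $k$, and define
$$
\Bigl|\sum_{i<k}p_ix^i\Bigr|_s=\sum_{i<k}|p_i|s^{-i}.
$$
This norm decreases with $s$. It is submultiplicative when $hs\le1/(2k)$. Indeed, in that range $|x^k-\Pi|_s\le s^{-k}((1+hs)^k-1)\le s^{-k}$, so reduction modulo $\Pi$ does not increase the weighted sum of coefficients.

Put $\delta=C_1(hM)^k\eta$, where $C_1$ is large in terms of $k$. By \eqref{eq:Z}, $h^3\delta/\Delta\lesssim\eta^{1/2}$.

\begin{lemma}\label{lem:normal}
There are an integer $m$ with $H\le|m|\le\Omega$ and polynomials $\phi_\pm$ with $|\phi_\pm|_\delta\le1$ such that, for all $t$ and $l$,
\begin{equation}\label{eq:normal}
u_l(t)=w_l\exp\bigl(2\pi\ii mn_l\tau+\phi_t(n_l)\bigr),\qquad
\phi_t=(1-\tau)\phi_-+\tau\phi_+ .
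\end{equation}
At every central sample, $2\pi m\tau$ is within $1/h$ of $2\pi\Z$.
\end{lemma}

\begin{proof}
Fix a central sample. The polynomial with values $u_l/w_l$ at the nodes $n_l$ is
$$
p(x)=\frac1{\Pi'(0)}\sum_lu_l\frac{\Pi(x)-\Pi(n_l)}{x-n_l},\qquad p(0)=1 .
$$
The coefficient of $x^i$ in the last fraction is a polynomial of degree $k-1-i$ in $n_l$. By \eqref{eq:newton}, it is a combination of $\pi_{i+1},\dots,\pi_k$ with coefficients $\lesssim h^k$. Since $|\Pi'(0)|\ge1$, \eqref{eq:central} gives $|p_i|\lesssim(hM)^k\eta^i$. Thus $|p-1|_\delta\le1/2$. The logarithmic series in $\C[x]/(\Pi)$ gives
\begin{equation}\label{eq:log}
u_l=w_le^{\phi(n_l)},\qquad|\phi|_\delta\le1,\qquad\phi(0)=0,\qquad|\phi(n_l)|\le h\delta .
\end{equation}

Let $\phi_\pm$ be these polynomials at $t_\pm$. There are integers $m_l$ with
$$
(\alpha_l-\alpha_1)\Delta=2\pi\ii m_l+\phi_+(n_l)-\phi_-(n_l).
$$
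This proves \eqref{eq:normal} with $m_l$ in place of $mn_l$. It also gives $|m_l|\le\Omega$ and $2\pi m_l/\Delta=\omega n_l+O(R)$. At a central sample $\tau\in[0,1]$, and comparison with \eqref{eq:log} yields
\begin{equation}\label{eq:bohr}
e^{2\pi\ii m_l\tau}=1+O(h\delta).
\end{equation}

The function $g=1-e^{2\pi\ii(n_2m_l-n_lm_2)\tau}$ has frequency $O(hR)$, so it belongs to $\cE_k(W)$. It is $O(h^2\delta)$ at all central samples. If $n_2m_l\ne n_lm_2$, then $\|g\|=2$, contrary to \eqref{eq:spread}. Hence $m_l=mn_l$, and $m$ is an integer by coprimality.

By \eqref{eq:gap}, $|\omega n_k|\ge H^{2k}R/2$. Therefore $|m|\gtrsim H^{2k}/Z$, which gives $|m|\ge H$. Finally, choose integers $e_l$ with $\sum_le_ln_l=1$. Reducing them modulo $n_k$, we may assume $\sum_l|e_l|\lesssim h$. Then \eqref{eq:bohr} gives $|e^{2\pi\ii m\tau}-1|\lesssim h^2\delta$, and the last assertion follows.
\end{proof}

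\subsection{Counting the exceptional configurations}

Once $t_\pm$ are known, the normal form has one parameter of range $\Omega$. The other parameters contribute only a power of $Z$. The next lemma shows that a large $Z$ also confines half of the samples to a smaller set.

\begin{lemma}\label{lem:cover}
For each $(t_-,t_+,h,M)$ satisfying \eqref{eq:Z}, there is a family of at most $C\Omega Z^{O(k^3)}$ pairs of sets $J'\subset J\subset[0,1]$, not depending on the other samples, with
$$
|J|\lesssim\eta,\qquad|J'|\lesssim\eta Z^{-1/(k+3)}.
$$
If an exceptional sum has these parameters, then for one of the pairs all samples lie in $J$ and at least half lie in $J'$.
\end{lemma}

\begin{proof}
Put $s_0=\eta/(hM)$. Then $|\phi_\pm|_{s_0}\le(\delta/s_0)^k\lesssim Z^{2k^2}$. In the formula for $\phi_t$, replace $\phi_\pm$ by points of a $\Delta/4$-net for this ball, and replace $\tau$ by the nearest multiple of $1/m$. Call the result $\widetilde\phi_t$. Since $|\tau|,|1-\tau|\le1/\Delta$ and $|m|\ge H$,
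\begin{equation}\label{eq:model}
|\widetilde\phi_t-\phi_t|_{s_0}\le\tfrac12+CZ^{2k^2}/H\le1,\qquad t\in[0,1].
\end{equation}
Define $\widetilde u_l$ by \eqref{eq:normal} with $\widetilde\phi_t$ in place of $\phi_t$. It is determined by $n$, $m$, and the two net points, so there are at most $C\Omega Z^{O(k^3)}$ possibilities. For each of them set
$$
G_{ij}=\sum_l\pi_i(n_l)n_l^j\widetilde u_l,\qquad
J_i(Y)=\bigcup_{j=1}^{k-1}\Bigl\{t\in[0,1]:|G_{ij}|>\tfrac1{20}Y|n_i|\,|G_{i,j-1}|\Bigr\}.
$$
Let $\vartheta=2\pi m\tau$. On each period of $\vartheta$ centered at a multiple of $2\pi$, the polynomial $\widetilde\phi_t$ is constant. There $G_{i,j-1}$ is a trigonometric polynomial in $\vartheta$, with at most $k$ terms, degree at most $|n_i|$, and derivative $\ii G_{ij}$. By Lemma~\ref{lem:local}(ii),
\begin{equation}\label{eq:density}
J_i(Y)\text{ fills a fraction }\lesssim1/Y\text{ of each $\vartheta$-interval of length }1/|n_i|.
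\end{equation}

We claim that
\begin{equation}\label{eq:inclusion}
y_i(t)\ge Y\quad\Longrightarrow\quad t\in J_i(Y),\qquad M^{-k}/\eta\le Y\le M/\eta .
\end{equation}
Put $s=2/(Y|n_i|)$. Then $s\ge s_0$ and $10hs\le1/(2k)$. On $\C[x]/(\Pi)$ consider the functional $\mu(p)=\sum_l\pi_i(n_l)u_l(t)p(n_l)$, and define $\widetilde\mu$ in the same way from $\widetilde u$. The dual norm is $|\mu|_s^*=\max_{j<k}s^j|\mu(x^j)|$. We have
$$
\mu(1)=f_i/v_1,\qquad\mu(x)=n_i(f_i-f_{i-1})/v_1.
$$
Since $y_i\ge Y\ge2$, it follows that $\mu\ne0$ and $s|\mu(x)|\ge|\mu(1)|$. The dual norm is thus attained at some $j\ge1$, so $|\mu|_{10s}^*\ge10|\mu|_s^*$.

Now $\widetilde\mu(p)=\mu(e^{\widetilde\phi_t-\phi_t}p)$. By \eqref{eq:model} and submultiplicativity, the dual norms of $\mu$ and $\widetilde\mu$ agree within a factor $e$, both at $s$ and at $10s$. Therefore
$$
|\widetilde\mu|_{10s}^*\ge10e^{-2}|\widetilde\mu|_s^*>|\widetilde\mu(1)| .
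$$
The sequence $(10s)^j|G_{ij}(t)|$ must then increase strictly at some step, which proves \eqref{eq:inclusion}.

Take $J=\bigcup_iJ_i(1/\eta)$. It contains every sample by \eqref{eq:product}, and $|J|\lesssim\eta$ by \eqref{eq:density}. Consider its intersections with the three sets
$$
\bigcup_iJ_i\bigl(M/(2\eta)\bigr),\qquad[t_-,t_+],\qquad
J_k(M^{-k}/\eta)\cap\{\operatorname{dist}(\vartheta,2\pi\Z)\le1/h\}.
$$
The first contains half of the samples by the choice of $M$. The other two contain the central samples, by \eqref{eq:central} and Lemma~\ref{lem:normal}. By \eqref{eq:density}, the three intersections have measures $\lesssim\eta/M$, $\eta\Delta$, and $\eta M^k/h$. Since
$$
(1/M)^{k+1}\cdot\Delta\cdot(M^k/h)=1/Z,
$$
the smallest intersection can be taken as $J'$.
\end{proof}

\section{Optimal stability and scale design}\label{sec:design}

\begin{theorem}[Tur\'an--Nazarov inequality on random finite sets]\label{thm:random}
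There is an absolute constant $C_0$ with the following property. For $k\ge2$ and $B\ge0$ there are $C,\eta_0>0$ such that, if $T$ consists of $N\ge C_0k^{12}$ independent uniform points of $[0,1]$, then
$$
\PP\bigl(K_k(T,\Omega)>ke^B\eta^{-(k-1)}\bigr)\le\eta+\Omega(C\eta)^{N-2}
$$
for all $\Omega\ge1$ and $0<\eta\le\eta_0$.
\end{theorem}

\begin{proof}
The assertion is trivial for $\Omega>\eta^{-N}$. Otherwise, the event on the left implies the existence of an exceptional sum, since normalized sums have norm at most $k$. The conclusions of Proposition~\ref{prop:transfer} fail with probability at most $\eta$. When they hold, the samples have the configuration described in Lemma~\ref{lem:cover}. We bound the unconditional probability of that configuration.

Choose the indices of $t_-$ and $t_+$, in at most $N^2$ ways, and condition on these two points. For a fixed pair $(J,J')$, the other $N-2$ points must lie in $J$, and at least $N/4$ of them must lie in $J'$. The total probability is at most
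$$
N^2\sup_{0<\Delta\le1}\sum_{h,M}C\Omega Z^{O(k^3)}\,2^N(C\eta)^{N-2}Z^{-N/(4k+12)} .
$$
The total exponent of $Z$ is at most $-2$, and $Z\ge hM$. The sum over $h$ and $M$ therefore converges uniformly. Enlarging $C$ absorbs the factor $N^22^N$.
\end{proof}

\begin{theorem}[Optimal noise amplification]\label{thm:main}
Formula \eqref{eq:main} holds. Consequently, for $N\ge C_0(2r)^{12}$ and $\Omega\ge1$, the least worst-case error in recovering $f\in\cE_r(\Omega)$ from $N$ samples with noise at most $\eps$ is
$$
\asymp\eps\,\Omega^{(2r-1)/(N-2)}.
$$
The infimum is over all recovery methods and all sampling sets with convex hull $[0,1]$. The constants depend only on $r$ and $B$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, apply Theorem~\ref{thm:random} with $2B$ and $2\Omega$ in place of $B$ and $\Omega$, and with $\eta=c\,\Omega^{-1/(N-2)}$. For small $c$ the failure probability is below $1/2$. Since $\operatorname{diam}T\ge1/2$ with probability above $1/2$, some $T$ has both properties. Map its convex hull affinely onto $[0,1]$. Pulling a sum back by this map at most doubles its exponents, so the image of $T$ satisfies the required bound. Proposition~\ref{prop:minimax} gives the statement on recovery.
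\end{proof}

The set in Theorem~\ref{thm:main} may depend on $\Omega$. A typical fixed set loses only a logarithmic factor, which can be described exactly.

\begin{corollary}[Khintchine-type law]\label{cor:khintchine}
Let $N\ge C_0k^{12}$, and let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing. For almost every $T\in[0,1]^N$, the quantity
$$
\limsup_{\Omega\to\infty}\psi(\Omega)^{k-1}K_k(T,\Omega)
$$
is zero if $\sum_n\psi(n)^{N-2}$ converges, and infinite if it diverges.
\end{corollary}

\begin{proof}
In the convergent case, apply Theorem~\ref{thm:random} with $\Omega=2^{j+1}$ and $\eta=u\psi(2^j)$, where $u$ is a fixed positive integer. The failure probabilities are summable in $j$. By the Borel--Cantelli lemma and monotonicity, the upper limit is at most $ke^Bu^{-(k-1)}$. Let $u\to\infty$.

In the divergent case, normalize the extreme points of $T$ to $0$ and $1$, and let $\theta\in[0,1]^{N-2}$ list the others. Khintchine's theorem \cite{Ca} states that, for nonincreasing $\psi_1$ with $\sum_p\psi_1(p)^{N-2}=\infty$ and almost every $\theta$, there are infinitely many $p$ with $\max_j\operatorname{dist}(p\theta_j,\Z)\le\psi_1(p)$. Take $\psi_1(p)=\psi(up)/u$, with an integer $u\ge2\pi k/\operatorname{diam}T$. The sum \eqref{eq:alias} gives $\psi(up)^{k-1}K_k(T,up)\ge(u/\pi)^{k-1}$. Again let $u\to\infty$.
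\end{proof}

We return to the multiscale scheme of \cite{DY}. In the variable $t=\log(x_0/x)$, the geometric grids $x_0q_j^n$ have steps $h_j=|\log q_j|$.

\begin{corollary}[Exact exponent for $s$ scales]\label{cor:scales}
Fix $m\ge1$ and $s\ge C_0(2r)^{12}$. For almost every $(h_1,\dots,h_s)\in(0,1/m)^s$, the set $T=\{nh_j:0\le n\le m,\ 1\le j\le s\}$ satisfies
$$
K_{2r}(T,\Omega)=\Omega^{(2r-1)/(s-1)+o(1)},\qquad\Omega\to\infty .
$$
No choice of $s$ fixed scales has a smaller exponent.
\end{corollary}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. Apply Corollary~\ref{cor:khintchine} with $N=s+1$ and $\psi(x)=(x\log^2(2x))^{-1/(s-1)}$. By Fubini's theorem, for almost every choice of steps, some translate $T'=t_0+\{0,h_1,\dots,h_s\}\subset[0,1]$ satisfies its conclusion. Using $f(\cdot-t_0)$, we obtain $\sup_{[0,1-t_0]}|f|\le K_{2r}(T',\Omega)\max_T|f|$. Inequality \eqref{eq:TN} extends this to $[0,1]$, with a constant independent of $\Omega$.
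\end{proof}

The exponent is thus set by the number of scales, and one sample per scale beyond the base point already attains it. For two fixed finite grids, Proposition~\ref{prop:lower} shows that the amplification grows at least like $\Omega^{2r-1}$, however the ratios are chosen.

The same rate governs the location of the exponents.

\begin{corollary}[Noise threshold for de-aliasing]\label{cor:threshold}
Let $N\ge C_0(2r)^{12}$, $\Omega\ge4\pi r$, and $\eps_*=\Omega^{-(2r-1)/(N-2)}$. Consider sums in $\cE_r(\Omega)$ with $|c_l|\ge1$ and exponents at mutual distance at least one.
\begin{enumerate}[label=(\roman*)]
\item For a suitable $N$-point set containing $0$ and $1$, and noise $\eps\le c\eps_*$, every $\widehat f\in\cE_r(\Omega)$ consistent with the data satisfies $|\widehat\alpha_l-\alpha_l|\lesssim\eps/\eps_*$ after relabeling.
\item For every such set and $\eps\ge C\eps_*$, two of these sums, with spectra at distance at least $2\pi$, are consistent with the same data.
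\end{enumerate}
\end{corollary}

\begin{proof}
Let $g\in\cE_k(\Omega)$ have coefficient $c_1$ at the exponent $\alpha_1$. For each other exponent $\alpha$, apply the operator $g\mapsto g(\cdot+s)-e^{s\alpha}g$ with $s=\min(1/k,1/|\alpha-\alpha_1|)$. Evaluating the result at zero gives
$$
|c_1|\prod_{\alpha\ne\alpha_1}\min(1,|\alpha-\alpha_1|)\lesssim\|g\|.
$$
Take the set from Theorem~\ref{thm:main} and $g=f-\widehat f$. Then $\prod_j\min(1,|\widehat\alpha_j-\alpha_l|)\lesssim\eps/\eps_*$ for every $l$. For small $c$, each of the $r$ disjoint disks $|z-\alpha_l|<1/4$ contains some $\widehat\alpha_j$, and hence exactly one. The remaining factors are at least $3/4$, which proves (i). For (ii), take $k=2r$ in \eqref{eq:alias} and separate the even and odd terms of the binomial expansion.
\end{proof}

\section{Conclusion}

Incommensurate sampling removes exact aliases, while approximate aliases leave a loss of order $\Omega^{(2r-1)/(N-2)}$. The obstruction is a single aliased cluster of $2r$ nodes, and random points show that no other spectrum forces a greater loss. This fixes the minimax recovery error, the noise threshold for locating exponents, and the benefit of each additional sampling scale.

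Three limitations remain. The condition $N\ge C_0k^{12}$ has not been optimized, and we have not determined the least $N$ for which \eqref{eq:main} holds. We have not tracked the dependence of the multiplicative constants on $k$. Finally, the optimal sets are obtained by random choice, and the results concern conditioning; they do not provide an efficient reconstruction algorithm.

\end{document}
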